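# A self-concordant barrier and an infeasible full-Newton step algorithm for convex polynomial symmetric cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend interior-point methods over symmetric cones from convex quadratic to convex polynomial data. The constraint map is the sum of a quadratic map and a polynomial map of degree at most $d$ in $n$ of the variables, both concave on the whole space with respect to a symmetric cone of rank $r$. No sum-of-squares certificate or Lipschitz-type condition is assumed. We construct a self-concordant barrier with parameter $O(d^6(r+n))$ by minimizing a closed-form function over one auxiliary matrix. Given a bound on the norm of an optimal solution, an infeasible algorithm that takes one full Newton step on such a closed-form function per iteration finds an $\epsilon$-feasible, $\epsilon$-optimal point in $O(d^3\sqrt{r+n}\,\log(R/\epsilon))$ iterations, where $R$ is computed from the data and that bound. For fixed $d\ge4$, the order $r+n$ of the barrier parameter is optimal.

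**Keywords** Convex polynomial optimization · Symmetric cone · Self-concordant barrier · Infeasible interior-point method · Polynomial complexity

**Mathematics Subject Classification (2020)** 90C51 · 90C25 · 90C23

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ of rank $r$. A map $\mathcal G$ from a Euclidean space to $\mathcal J$ is *$\mathcal K$-concave* if $\langle s,\mathcal G(\cdot)\rangle$ is concave on the whole space for every $s\in\mathcal K$. We study the convex polynomial symmetric cone optimization (CPSCO) problem

$$
\begin{array}{ll}
\min & c^Tz\\
\text{s.t.} & \mathcal Q(z)+\mathcal G(x)\in\mathcal K,\\
& z=(x,y)\in\mathbb R^n\times\mathbb R^{m-n},
\end{array}\tag{P}
$$

where $\mathcal Q$ and $\mathcal G$ are $\mathcal K$-concave polynomial maps of degree at most $2$ and at most $d$, respectively, and $d\ge2$. One may always take $\mathcal Q=0$ and $n=m$. We write $\mathcal D$ for the set of $z$ with $\mathcal Q(z)+\mathcal G(x)\in\operatorname{int}\mathcal K$.

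CPSCO covers convex polynomial inequalities and matrix-concave polynomial matrix inequalities. After eliminating equations and adding an epigraph variable, it also covers the minimization of a convex polynomial over an affine section of a symmetric cone. A quadratic objective gives convex quadratic symmetric cone optimization (CQSCO), for which $n=0$.

Interior-point methods (IPMs) for CQSCO have iteration bounds governed by the rank. Wang et al. [22] analyzed a feasible full-step method. Kheirfam [11], following Roos [19], gave an infeasible method with a single full step per iteration. For other convex data, the analysis of IPMs needs a condition that ties third derivatives to second ones [8, 16]. Convex polynomials need not satisfy such a condition. For example, no positive multiple of $-\ln(t-x^4)$ is self-concordant, because near $x=0$ its second and third derivatives in $x$ have orders $x^2$ and $x$.

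There are several partial remedies. Sos-convex polynomials have explicit semidefinite representations [7], but a convex polynomial need not be sos-convex [2]. The universal and entropic barriers [4, 14, 16] exist for every convex body, but they are defined by volumes and integrals, and general implementations rely on sampling [1]. Nesterov [15] obtained linear rates for convex quartics in terms of a condition number. Slot et al. [20] showed that a convex polynomial can be approximately minimized over a polyhedron in polynomial time, using the ellipsoid method. The iteration bounds of cutting-plane methods are at least linear in the dimension [13]. To our knowledge, neither a closed-form construction of a barrier nor a deterministic polynomial IPM has been given for general convex polynomials.

Motivated by this gap, we prove three results.

1. If $\mathcal D\neq\emptyset$, then minimizing a closed-form convex function over one matrix variable gives a self-concordant barrier for $\mathcal D$ with parameter $O(d^6(r+n))$ (Theorem 1).
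2. If a bound on the norm of an optimal solution is known, (P) is solved to accuracy $\epsilon$ by $O(d^3\sqrt{r+n}\,\log(R/\epsilon))$ full Newton steps, with $R$ explicit (Theorem 2). No feasible point, line search or inner minimization is needed. The arithmetic cost of a step is polynomial in the size of the dense data.
3. If $\varphi:\mathbb R\to\mathbb R$ is convex, differentiable and not a polynomial of degree at most two, then every self-concordant barrier for $t>\sum_{i=1}^n\varphi(x_i)$ has parameter $\Omega(n)$, even with auxiliary variables (Theorem 3). Hence Theorem 1 has the optimal order for fixed $d\ge4$.

The construction averages $\mathcal G$ over a Gaussian whose covariance is a variable, and rewards a large covariance through a log-determinant. Functionals of this form, their convexity and their stationarity condition are known in Gaussian variational inference [5, 17]. Defining a barrier by optimizing over an ellipsoid is the idea behind the barrier of Lee and Sidford for polytopes [12] and its extension to spectrahedra by Song and Zhang [21]. The path-following scheme is the classical short-step method [16] with an artificial variable, and for $n=0$ it gives nothing new. The new ingredient is a dimension-free estimate for convex polynomials (Lemma 6), from which self-concordance follows.

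Section 2 collects the tools. Section 3 defines the barrier, the perturbed problem and the algorithm, and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 contains concluding remarks.

## 2 Preliminaries

We use the following facts about Jordan algebras [6]. Each $a\in\mathcal J$ has real eigenvalues $\lambda_1(a),\dots,\lambda_r(a)$, with sum $\operatorname{tr}a$ and product $\det a$. The identity is $e$, the inner product is $\langle a,b\rangle=\operatorname{tr}(a\circ b)$, and its norm is $\|\cdot\|_F$. The cone $\mathcal K$ is self-dual, and $\|a\|_F\le\operatorname{tr}a$ for $a\in\mathcal K$. For $s\in\operatorname{int}\mathcal K$, the quadratic representation $P(s^{-1/2})$ maps $\mathcal K$ onto itself and $s$ to $e$, and

$$\operatorname{tr}\big(P(s^{-1/2})a\big)=\langle s^{-1},a\rangle,\qquad \det\big(P(s^{-1/2})a\big)=\det a/\det s .$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbb S^n$ for the symmetric matrices. For a convex function $\Psi$, put $\|u\|_w=D^2\Psi(w)[u,u]^{1/2}$.

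A convex $C^3$ function $F$ on an open convex set is a *self-concordant barrier with parameter* $\vartheta\ge1$ if it tends to $+\infty$ at every boundary point and

$$|D^3F(w)[u,u,u]|\le2\|u\|_w^3,\qquad |DF(w)[u]|\le\sqrt\vartheta\,\|u\|_w .$$

Parameters add when barriers are added, and a Euclidean ball has a barrier with parameter 1. Any two points $w,w'$ of the domain satisfy [16, Section 2.3]

$$DF(w)[w'-w]\le\vartheta.\tag{1}$$

**Lemma 1** (cf. Theorem 2.1.1 in [16]) *Suppose that at every point of the segment from $w$ to $w+t\Delta$, the Hessian of $\Psi$ is positive definite and $|D^3\Psi[u,u,u]|\le2\kappa D^2\Psi[u,u]^{3/2}$ for all $u$. If $\eta=\kappa\|\Delta\|_w$ and $0\le t\eta<1$, then*

$$(1-t\eta)^2\nabla^2\Psi(w)\preceq\nabla^2\Psi(w+t\Delta)\preceq(1-t\eta)^{-2}\nabla^2\Psi(w).$$

The hypothesis is needed only on the segment. Indeed, it implies $|D^3\Psi[\Delta,u,u]|\le2\kappa D^2\Psi[\Delta,\Delta]^{1/2}D^2\Psi[u,u]$ pointwise [16, Appendix 1], and one integrates this first for $u=\Delta$ and then for general $u$.

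**Lemma 2** *Let $F(z)=\min_p\Psi(z,p)$, where $\Psi$ is convex and $C^3$ on an open convex set, $\nabla^2_{pp}\Psi\succ0$, and the minimum is attained at $p(z)$. Then $F$ is $C^3$, and its first three derivatives in a direction $\Delta z$ equal those of $\Psi$ at $(z,p(z))$ in the direction $(\Delta z,Dp(z)[\Delta z])$.*

*Proof* By the implicit function theorem, $p$ and $\nabla F=\nabla_z\Psi(z,p(z))$ are $C^2$. Along $w(t)=(z+t\Delta z,p(z+t\Delta z))$ we have $\nabla_p\Psi=0$. Since $\ddot w$ has no $z$-component, this identity and its derivative give $D\Psi[\ddot w]=0$ and $D^2\Psi[\dot w,\ddot w]=0$. Now differentiate $\Psi(w(t))$ three times. □

**Lemma 3** (Markov and Chebyshev, see Section 5.1 in [3]) *If $p$ is a univariate polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$, then $|p'|\le d^2$ on $[-1,1]$, and $|p(L)|\le(2L)^d$ for $L\ge1$.*

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$. For polynomials $p$ we have the integration by parts formula $\mathbb E[\xi_ip]=\mathbb E\,\partial_ip$. By hypercontractivity [10, Chapter 5], if $p$ has degree at most $k$, then

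$$\|p\|_{L^j}\le(j-1)^{k/2}\|p\|_{L^2},\qquad j\ge2.\tag{2}$$

**Lemma 4** *Let $p\ge0$ and $\chi$ be polynomials in $\xi$ of degrees at most $d$ and $k$. Then $\mathbb E[p|\chi|]\le3(2d)^{k/2}\|\chi\|_{L^2}\,\mathbb Ep$.*

*Proof* We may assume $\mathbb Ep=1$. Hölder's inequality gives $\|p\|_{L^2}\le\|p\|_{L^4}^{2/3}$, so $\|p\|_{L^2}\le3^d$ by (2). By Jensen's inequality for the density $p$ and the Cauchy–Schwarz inequality,

$$\mathbb E[p|\chi|]\le\big(\mathbb E[p|\chi|^d]\big)^{1/d}\le\|p\|_{L^2}^{1/d}\|\chi\|_{L^{2d}} .$$

Apply (2) to $\chi$. □

## 3 A barrier and an infeasible algorithm

In the rest of the paper, $\kappa:=200d^3$.

### 3.1 The smoothed constraint

For $C\in\mathbb S^n$ define

$$\bar{\mathcal G}(x,C):=\mathbb E\,\mathcal G(x+C\xi)=\sum_{k=0}^{\lfloor d/2\rfloor}\frac1{2^kk!}\Big(\sum_{i,j}(C^2)_{ij}\,\partial_i\partial_j\Big)^k\mathcal G(x),\tag{3}$$

and put $S(z,C):=\mathcal Q(z)+\bar{\mathcal G}(x,C)$. The polynomial map $S$ is $\mathcal K$-concave in $(z,C)$, because $x+C\xi$ is linear in $(x,C)$. On the open convex set

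$$\Omega:=\{(z,C):\ C\succ0,\ S(z,C)\in\operatorname{int}\mathcal K\}$$

we define

$$\Psi(z,C):=-\ln\det S(z,C)-\ln\det C,\qquad F(z):=\min_C\Psi(z,C).\tag{4}$$

For example, the constraint $t\ge x^4$ gives $\Psi=-\ln(t-x^4-6x^2C^2-3C^4)-\ln C$.

By Jensen's inequality,

$$\mathcal G(x)-\bar{\mathcal G}(x,C)\in\mathcal K.\tag{5}$$

Since also $\bar{\mathcal G}(x,0)=\mathcal G(x)$, the projection of $\Omega$ to the $z$-space is exactly $\mathcal D$.

For the minimum in (4) to exist, we need the following normalization.

**(A)** There is no $h\ne0$ such that $D^2\mathcal G(x)[h,h]=0$ for all $x$.

This loses no generality. The directions $h$ with this property form the common kernel of the semidefinite matrices $\nabla^2\langle s,\mathcal G(x)\rangle$, for $s\in\mathcal K$ and $x\in\mathbb R^n$. The derivative of $\mathcal G$ in such a direction is therefore constant. After a linear change of variables, these directions contribute only a linear term. Moving that term to $\mathcal Q$ lowers $n$ and establishes (A).

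### 3.2 The perturbed problem and its central path

Assume that (P) has an optimal solution $z^*$ with $\|z^*\|\le\rho$, where $\rho>0$ is known, and let $0<\epsilon\le1$. We call $z$ an *$\epsilon$-solution* if

$$c^Tz\le c^Tz^*+\epsilon,\qquad \mathcal Q(z)+\mathcal G(x)+\epsilon e\in\mathcal K .$$

With $\Lambda:=1+2\rho\|c\|/\epsilon$, consider

$$
\begin{array}{ll}
\min & \ell:=c^Tz+\Lambda\nu\\
\text{s.t.} & \mathcal Q(z)+\mathcal G(x)+\nu e\in\mathcal K,\quad \nu\ge0,\quad \rho^2-\|z\|^2\ge0 .
\end{array}\tag{P$'$}
$$

This is an instance of (P) over $\mathcal K\times\mathbb R^2_+$. We regard $\nu$ as one more $y$-variable and take $(\mathcal G(x),0,-\|x\|^2)$ as the part to be smoothed. With $w=(z,\nu,C)$, the function $\Psi$ of this instance is

$$\hat\Psi(w)=-\ln\det\big(S(z,C)+\nu e\big)-\ln\nu-\ln\big(\rho^2-\|z\|^2-\|C\|_F^2\big)-\ln\det C .\tag{6}$$

Denote its domain by $\hat\Omega$, and put $N:=r+n+2$ and $\Psi_\mu:=\hat\Psi+\ell/\mu$ for $\mu>0$.

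All four terms of (6) are convex, and the middle two make the Hessian positive definite. On $\hat\Omega$ the variables $z$ and $C$ are bounded, and $\hat\Psi$ decreases at most logarithmically in $\nu$. Hence the sublevel sets of $\Psi_\mu$ are compact subsets of $\hat\Omega$. The minimizers of $\Psi_\mu$ form the central path. The Newton step and the proximity measure are

$$\Delta w:=-\nabla^2\hat\Psi(w)^{-1}\nabla\Psi_\mu(w),\qquad \delta(w;\mu):=\|\Delta w\|_w=\max_{\|u\|_w\le1}D\Psi_\mu(w)[u].\tag{7}$$

### 3.3 An iteration of the algorithm

Let $\Gamma_0$ be the sum of the norms $\|\cdot\|_F$ of the coefficients of $\mathcal Q$ and $\mathcal G$ in the monomial basis. Set

$$\Gamma:=d(1+\rho\sqrt d)^d\,\Gamma_0,\quad \sigma:=\frac{\rho}{\sqrt{n+2}},\quad \nu^0:=40\kappa(r+1)(\Gamma+\epsilon),\quad \mu^0:=\frac{\Lambda\nu^0}{r+1}.$$

The algorithm starts at $w^0:=(0,\nu^0,\sigma I)$. Each iteration multiplies $\mu$ by $1-\theta$ and takes one full Newton step (Fig. 1).

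```
Input: accuracy ε in (0,1]; radius ρ; update parameter θ.
begin
    w := (0, ν^0, σI);  μ := μ^0;
    while 2Nμ > ε do
        μ := (1 − θ)μ;
        w := w + Δw, with Δw given by (7);
    return z
end
```

**Fig. 1** The algorithm

Formula (3) evaluates $\bar{\mathcal G}$ by at most $d/2$ applications of a second-order differential operator to the coefficients of $\mathcal G$. Derivatives follow by the chain rule. Thus, given the multiplication table of $\mathcal J$, an iteration takes a number of rational operations polynomial in $m$, $\dim\mathcal J$ and $\binom{n+d}{d}$. No sampling is involved.

## 4 Analysis of the barrier and the algorithm

Sections 4.1–4.3 concern an arbitrary instance of (P), so they also apply to (P$'$).

### 4.1 The derivatives of $\Psi$

Fix $w=(z,C)\in\Omega$ and a direction $u=(\Delta z,\Delta C)$, where $\Delta z=(\Delta x,\Delta y)$. With $s:=S(w)$, introduce

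$$h:=C^{-1}\Delta x,\quad B:=C^{-1}\Delta C,\quad v(\xi):=h+B\xi,\quad g(\xi):=-\langle s^{-1},\mathcal G(x+C\xi)\rangle .$$

Then $g$ is a convex polynomial of degree at most $d$. Put

$$H:=\nabla^2g(\xi),\qquad M=M(w):=\mathbb EH,\qquad q(h,B):=\mathbb E[v^THv].$$

The form $q$ is defined for all vectors $h$ and all square matrices $B$, and $\sqrt q$ is a seminorm.

Let $B_s$ and $B_a$ be the symmetric and skew-symmetric parts of $B$. The matrix $B=C^{-1}\Delta C$ is similar to $C^{-1/2}\Delta C\,C^{-1/2}$, so its eigenvalues are real and

$$\operatorname{tr}B^2=\|B_s\|_F^2-\|B_a\|_F^2\ge0.\tag{8}$$

Diagonalizing $C$ shows that $\Delta C\mapsto B_s$ is a bijection of $\mathbb S^n$.

Let $a_k:=P(s^{-1/2})D^kS(w)[u,\dots,u]$. Expanding $-\ln\det(e+ta_1+t^2a_2/2+t^3a_3/6)$ and $-\ln\det(I+tB)$ in powers of $t$ gives

$$
\begin{aligned}
D\Psi(w)[u]&=-\operatorname{tr}a_1-\operatorname{tr}B,\\
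\|u\|_w^2&=\|a_1\|_F^2-\operatorname{tr}a_2+\operatorname{tr}B^2,\\
D^3\Psi(w)[u,u,u]&=-2\operatorname{tr}a_1^3+3\langle a_1,a_2\rangle-\operatorname{tr}a_3-2\operatorname{tr}B^3 .
\end{aligned}\tag{9}
$$

Observe that $-\langle s^{-1},\bar{\mathcal G}(x+t\Delta x,C+t\Delta C)\rangle=\mathbb Eg(\xi+tv)$. Since $\mathcal Q$ is $\mathcal K$-concave and quadratic,

$$-a_2\in\mathcal K,\qquad-\operatorname{tr}a_2\ge q(h,B),\qquad-\operatorname{tr}a_3=\mathbb E\,D^3g[v,v,v].\tag{10}$$

The middle relation is an equality when $\Delta z=0$. In particular $\Psi$ is convex, and by the Cauchy–Schwarz inequality

$$|D\Psi(w)[u]|\le\sqrt{r+n}\,\|u\|_w .\tag{11}$$

For any vector $h$ and square matrix $B$, integration by parts yields

$$q(h,B)=h^TMh+\operatorname{tr}(B^TMB)+2\sum_{i,j,k}h_iB_{jk}\,\mathbb E\,\partial_{ijk}g+\sum_{i,j,k,l}B_{ik}B_{jl}\,\mathbb E\,\partial_{ijkl}g .$$

The two sums depend on $B$ only through $B_s$. Therefore

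$$q(h,B)=q(h,B_s)+\operatorname{tr}(B^TMB)-\operatorname{tr}(B_sMB_s).\tag{12}$$

Similarly, $\mathbb E[\nabla g^TB\xi]=\operatorname{tr}(MB)$, so

$$D\Psi(w)[(0,\Delta C)]=\operatorname{tr}\big((M-I)B_s\big).\tag{13}$$

### 4.2 Upper bound for $q(0,B)$

The main difficulty is that $h$ and $B\xi$ may cancel in $q(h,B)$. A long move of $x$ could then have a small local norm. We exclude this by bounding $q(0,B)$ independently of $n$. The first step is an inequality in two variables.

**Lemma 5** *Let $\phi(\alpha,\beta)$ be a convex polynomial of degree at most $d$ that is even in each variable. Suppose that $\phi_\alpha(1,1)\le a$ and $\phi_\beta(1,1)\le b$, where $0<a\le b$. Then*

$$\phi_{\alpha\alpha}(1,1)\le d^2a,\qquad\phi_{\alpha\beta}(1,1)\le5d^4\sqrt{ab}\,(a/b)^{1/d}.$$

*Proof* The polynomial $\phi_\alpha(\cdot,1)$ is odd and nondecreasing, so its modulus is at most $a$ on $[-1,1]$. Lemma 3 gives the first inequality.

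For the second, assume $\phi(0,0)=0$. The function $\phi$ is nondecreasing in $|\alpha|$ and in $|\beta|$. By convexity, $\phi(1,1)\le a+b\le2b$, and $p(\alpha):=\phi(\alpha,1)-\phi(0,1)$ lies in $[0,a]$ for $|\alpha|\le1$. Let

$$L:=\max\{1,\tfrac12(b/a)^{1/d}\}.$$

If $L=1$, then $p(L)\le a\le b$. Otherwise, Lemma 3 gives $p(L)\le a(2L)^d=b$. In both cases $0\le\phi\le3b$ on $[-L,L]\times[-1,1]$. Applying Markov's inequality twice in each variable, we obtain

$$|\phi_{\alpha\alpha\beta\beta}|\le W:=3d^8b/L^2$$

on this rectangle. Hence $\psi(\beta):=\phi_\alpha(1,\beta)=\int_0^1\phi_{\alpha\alpha}(\alpha,\beta)\,d\alpha$ is nonnegative and satisfies $|\psi''|\le W$ on $[-1,1]$.

Put $t:=\sqrt{2a/W}$. Since $L^2\le b/a$, we have $t\le1$, and so

$$0\le\psi(1-t)\le a-t\psi'(1)+Wt^2/2=2a-t\psi'(1).$$

Thus $\phi_{\alpha\beta}(1,1)=\psi'(1)\le\sqrt{2aW}=\sqrt6\,d^4\sqrt{ab}/L$. The claim follows because $2\sqrt6<5$. □

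**Lemma 6** *For every $B\in\mathbb S^n$, we have $q(0,B)\le80d^5\,\|M\|\,\|B\|_F^2$.*

*Proof* If $M=0$, then $H=0$ and there is nothing to prove. Otherwise, by scaling $g$ and rotating $\xi$, we may assume that $\|M\|=1$ and $B=\operatorname{diag}(b_1,\dots,b_n)$.

Suppose first that $b_1\ge\dots\ge b_n\ge0$. For $j\ge0$ with $2^j\le n$, let $\gamma_j:=b_{2^j}$ and $I_j:=\{i\le n:2^j\le i<2^{j+1}\}$. Then

$$0\le b_i\le\gamma_j\quad(i\in I_j),\qquad\sum_j2^j\gamma_j^2\le2\|B\|_F^2 .$$

A convex function on a box attains its maximum at a vertex. So there are coordinate projections $\Pi_j$ onto subsets of $I_j$ such that

$$q(0,B)\le q\Big(0,\sum_j\gamma_j\Pi_j\Big)=\sum_{j,l}\gamma_j\gamma_lA_{jl},\qquad A_{jl}:=\mathbb E\big[(\Pi_j\xi)^TH\,\Pi_l\xi\big].$$

For $j<l$, consider

$$\phi(\alpha,\beta):=\mathbb E\,g\big(\alpha\Pi_j\xi+\beta\Pi_l\xi+(I-\Pi_j-\Pi_l)\xi\big).$$

This polynomial is convex, and it is even in each variable by the symmetry of $\xi$. Moreover,

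$$\phi_\alpha(1,1)=\operatorname{tr}(M\Pi_j)\le2^j,\qquad\phi_\beta(1,1)\le2^l,\qquad\phi_{\alpha\beta}(1,1)=A_{jl}.$$

Lemma 5 gives $A_{jl}\le5d^4\,2^{(j+l)/2}\,2^{-|j-l|/d}$. The same bound holds for $j=l$, by the first inequality of Lemma 5 with $\Pi_l$ replaced by $0$. Since $\sum_{k\in\mathbb Z}2^{-|k|/d}\le1+2d/\ln2\le4d$, we obtain

$$q(0,B)\le5d^4\cdot4d\sum_j2^j\gamma_j^2\le40d^5\|B\|_F^2 .$$

For general $B$, split it into its positive and negative parts and use $q(0,B)\le2q(0,B_+)+2q(0,B_-)$. □

### 4.3 Upper bound for the third derivative

**Lemma 7** *If $w\in\Omega$ and $\|M(w)-I\|\le1/4$, then $|D^3\Psi(w)[u,u,u]|\le2\kappa\|u\|_w^3$ for all $u$.*

*Proof* By homogeneity, it suffices to prove the bound $2\kappa$ when $\|u\|_w\le1$. From (8)–(10) and (12),

$$
\begin{aligned}
1&\ge q(h,B)+\operatorname{tr}B^2\\
&\ge q(h,B_s)+\tfrac34\big(\|B_s\|_F^2+\|B_a\|_F^2\big)-\tfrac54\|B_s\|_F^2+\|B_s\|_F^2-\|B_a\|_F^2\\
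&\ge q(h,B_s)+\tfrac14\|B_s\|_F^2 .
\end{aligned}
$$

Hence $q(h,B_s)\le1$, $\|B_s\|_F\le2$ and $\|B\|_F^2\le8$. Lemma 6 now gives

$$\tfrac{\sqrt3}2\|h\|\le\sqrt{q(h,0)}\le\sqrt{q(h,B_s)}+\sqrt{q(0,B_s)}\le1+20d^{5/2},$$

so $\|h\|\le24d^{5/2}$. By (12) and Lemma 6, $q(0,X)\le101d^5\|X\|_F^2$ for every square matrix $X$. Consequently,

$$\sqrt{q(Bh,B^2)}\le\sqrt{5/4}\,\|Bh\|+\sqrt{101}\,d^{5/2}\|B\|_F^2\le157d^{5/2}.\tag{14}$$

The polynomial $p:=v^THv$ is nonnegative, has degree at most $d$, and satisfies $\mathbb Ep=q(h,B)\le1$. Its derivative along $v$ is

$$Dp[v]=D^3g[v,v,v]+2(Bv)^THv .$$

Integration by parts gives $\mathbb E\,Dp[v]=\mathbb E[p\,(\xi^Tv-\operatorname{tr}B)]$. Therefore

$$\mathbb E\,D^3g[v,v,v]=\mathbb E[p\,h^T\xi]+\mathbb E\big[p\,(\xi^TB_s\xi-\operatorname{tr}B_s)\big]-2\,\mathbb E\big[(Bv)^THv\big].$$

We bound the moduli of the three terms.

- By Lemma 4, the first is at most $3\sqrt{2d}\,\|h\|\le102d^3$.
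- Since $\|\xi^TB_s\xi-\operatorname{tr}B_s\|_{L^2}=\sqrt2\|B_s\|_F$, Lemma 4 bounds the second by $17d$.
- Since $Bv=Bh+B^2\xi$, the Cauchy–Schwarz inequality and (14) bound the third by $314d^{5/2}$.

This controls $\operatorname{tr}a_3$ in (9). The other three terms of the third derivative contribute at most $7$, because $\|a_1\|_F\le1$, $\|a_2\|_F\le-\operatorname{tr}a_2\le1$, and $B$ has real eigenvalues with $\operatorname{tr}B^2\le1$. For $d\ge2$,

$$102d^3+17d+314d^{5/2}+7\le400d^3=2\kappa .\qquad\square$$

**Theorem 1** *Let $\mathcal Q$ and $\mathcal G$ be as in (P), normalized so that (A) holds, and let $\mathcal D\ne\emptyset$. Then the minimum in (4) is attained at a unique $C$ for every $z\in\mathcal D$, and $\kappa^2F$ is a self-concordant barrier for $\mathcal D$ with parameter*

$$\kappa^2(r+n)=4\cdot10^4\,d^6(r+n).$$

*Proof* We first show that $C$ is bounded on $\Omega$ when $z$ is bounded. If not, the closed convex set $\{(z,C):C\succeq0,\ S(z,C)\in\mathcal K\}$ has a recession direction $(0,X)$ with $X\ne0$. Let $f:=-\operatorname{tr}\mathcal G$. The finite convex function $(x,C)\mapsto\mathbb Ef(x+C\xi)$ is then bounded above on a ray with direction $(0,X)$. It is therefore nonincreasing in this direction from every point [18, Theorem 8.6]. Thus

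$$\mathbb Ef(x+tX\xi)\le f(x)\qquad\text{for all }x\text{ and all }t\ge0 .$$

The second-order term in $t$ gives $\operatorname{tr}(X\nabla^2f(x)X)\le0$. For a nonzero column $h$ of $X$, the element $-D^2\mathcal G(x)[h,h]$ of $\mathcal K$ then has zero trace. So it vanishes for all $x$, contrary to (A).

The function $\Psi$ tends to $+\infty$ at the boundary of $\Omega$, and its Hessian in $C$ is positive definite by (9). Together with the bound on $C$, this shows that the minimizer exists, that it is unique, and that $F$ tends to $+\infty$ at the boundary of $\mathcal D$.

At the minimizer, (13) gives $M=I$. By Lemma 2, the estimates of Lemma 7 and (11) pass to $F$:

$$|D^3F|\le2\kappa\,(D^2F)^{3/2},\qquad|DF|^2\le(r+n)\,D^2F$$

in every direction. Multiplying $F$ by $\kappa^2$ completes the proof. □

### 4.4 The effect of a full step

From now on we apply the notation of Section 4.1 to (P$'$). The algorithm never minimizes exactly over $C$. The next lemma shows that proximity to the central path is enough for Lemma 7 to apply.

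**Lemma 8** *If $w\in\hat\Omega$ and $\kappa\,\delta(w;\mu)\le1$, then $\|M(w)-I\|\le1/8$.*

*Proof* Let $\zeta$ be a unit eigenvector of $M$ with eigenvalue $\lambda$, and put $\bar\lambda:=\|M\|$. Take the direction $u$ that changes only $C$ and has $B_s=\zeta\zeta^T$. By (8), $\operatorname{tr}B^2\le1$ and $\|B\|_F^2\le2$.

By integration by parts, $a_1$ is the scaled expectation of the second derivative of the smoothed map in the direction $C\zeta$. Thus $-a_1$ lies in the cone and has trace $\lambda$, which gives $\|a_1\|_F\le\lambda$. By (12) and Lemma 4,

$$q(0,B)\le\mathbb E\big[(\zeta^TH\zeta)(\zeta^T\xi)^2\big]+2\bar\lambda\le6\sqrt3\,d\lambda+2\bar\lambda\le12d\bar\lambda .$$

Hence $\|u\|_w^2\le\bar\lambda^2+12d\bar\lambda+1\le6d(1+\bar\lambda)^2$. Since $\ell$ does not depend on $C$, (13) gives

$$|\lambda-1|=|D\Psi_\mu(w)[u]|\le\sqrt{6d}\,(1+\bar\lambda)/\kappa\le(1+\bar\lambda)/20 .$$

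Taking $\lambda=\bar\lambda$ gives $\bar\lambda\le21/19$. Then every eigenvalue satisfies $|\lambda-1|\le2/19<1/8$. □

**Lemma 9** *Let $w\in\hat\Omega$ and $\eta:=\kappa\,\delta(w;\mu)\le1/4$. Then $w^+:=w+\Delta w$ lies in $\hat\Omega$, $\Psi_\mu(w^+)\le\Psi_\mu(w)$, and*

$$\kappa\,\delta(w^+;\mu)\le\Big(\frac{\eta}{1-\eta}\Big)^2 .$$

*Proof* Write $\delta:=\delta(w;\mu)$ and $w_t:=w+t\Delta w$. The set $U:=\{w'\in\hat\Omega:\|M(w')-I\|<1/4\}$ is open, and it contains $w$ by Lemma 8. Let $t^*$ be the supremum of those $t\le1$ for which $[w,w_t]\subset U$.

For $t<t^*$, Lemmas 7 and 1 apply on $[w,w_t]$. They give

$$\Psi_\mu(w_t)\le\Psi_\mu(w)-t\delta^2+\frac{t^2\delta^2}{2(1-\eta)^2}\le\Psi_\mu(w).$$

We also have

$$\nabla\Psi_\mu(w_t)=(1-t)\nabla\Psi_\mu(w)+\int_0^t\big(\nabla^2\hat\Psi(w_{t'})-\nabla^2\hat\Psi(w)\big)\Delta w\,dt' .$$

By Lemma 1, the dual norm at $w$ of the integral is at most $\delta t^2\eta/(1-t\eta)$. Passing to the dual norm at $w_t$, we get

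$$\kappa\,\delta(w_t;\mu)\le\frac{(1-t)\eta}{1-t\eta}+\Big(\frac{t\eta}{1-t\eta}\Big)^2\le\frac14+\frac19 .\tag{15}$$

The sublevel sets of $\Psi_\mu$ are compact, so $w_{t^*}\in\hat\Omega$, and both estimates hold at $t^*$ by continuity. Lemma 8 then gives $w_{t^*}\in U$. As $U$ is open, $t^*=1$. Setting $t=1$ in (15) finishes the proof. □

**Lemma 10** *If $w\in\hat\Omega$ and $\kappa\,\delta(w;\mu)\le1/10$, then $\ell(w)\le c^Tz^*+2N\mu$.*

*Proof* Consider the sequence of full Newton steps from $w$ with $\mu$ fixed, and let $\delta_k$ be its proximity values. By Lemma 9, $\delta_{k+1}\le\delta_k/8$, and the sequence stays in a compact sublevel set. A subsequence therefore converges to the minimizer $\hat w$ of $\Psi_\mu$. By (11), step $k$ changes $\ell/\mu$ by at most $(\sqrt N+\delta_k)\delta_k$. Summing gives $\ell(w)\le\ell(\hat w)+N\mu$.

Let $w^*:=(z^*,0,0)$, and consider the direction $u:=w^*-\hat w$ at $\hat w$. Here $B=-I$. Since $w^*$ satisfies the constraints, concavity shows that all $r+2$ eigenvalues of $a_1$ are at least $-1$. Hence, by (9),

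$$\ell(\hat w)-\ell(w^*)=\mu\,D\hat\Psi(\hat w)[u]\le N\mu .\qquad\square$$

### 4.5 Values for $\theta$ and $\tau$

We choose the proximity threshold and the update parameter as

$$\tau:=\frac1{10\kappa},\qquad\theta:=\frac\tau{\sqrt N}=\frac1{2000\,d^3\sqrt{r+n+2}}.\tag{16}$$

**Lemma 11** *With these values, every iterate lies in $\hat\Omega$ and satisfies $\delta(w;\mu)\le\tau$.*

*Proof* We begin with $w^0$. Let $Y:=S(0,\sigma I)$ and $Y':=DS(0,\sigma I)[(\Delta z,\Delta C)]$, where

$$\|\Delta z\|^2+\|\Delta C\|_F^2\le\sigma^2.\tag{17}$$

By (2), each of the variables $\sigma\xi_i$ and $(\Delta x+\Delta C\xi)_i$ has $L^d$-norm at most $\rho\sqrt d$. Hölder's inequality, applied to each monomial, gives $\|Y\|_F\le\Gamma$ and $\|Y'\|_F\le\Gamma$. Since $\nu^0>2\Gamma$ and $\rho^2-n\sigma^2=2\sigma^2$, we have $w^0\in\hat\Omega$.

Let $u=(\Delta z,\Delta\nu,\Delta C)$ satisfy $\|u\|_{w^0}\le1$. The middle two terms of (6) show that $|\Delta\nu|\le\nu^0$ and that (17) holds. The gradients of the last two terms of (6) cancel at $w^0$, and $\Lambda/\mu^0=(r+1)/\nu^0$. Thus

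$$D\Psi_{\mu^0}(w^0)[u]=-\langle(Y+\nu^0e)^{-1},Y'\rangle+\frac{\Delta\nu}{\nu^0}\sum_{i=1}^r\frac{\lambda_i(Y)}{\lambda_i(Y)+\nu^0}+\frac{c^T\Delta z}{\mu^0}.$$

Each of the first two terms has modulus at most $2\sqrt r\,\Gamma/\nu^0$. The third has modulus at most $\rho\|c\|/\mu^0\le(r+1)\epsilon/\nu^0$. Hence

$$\delta(w^0;\mu^0)\le4(r+1)(\Gamma+\epsilon)/\nu^0=\tau .$$

Now suppose that $\delta(w;\mu)\le\tau$, and let $\mu^+:=(1-\theta)\mu$. Since $\nabla\Psi_{\mu^+}=(\nabla\Psi_\mu-\theta\nabla\hat\Psi)/(1-\theta)$, inequality (11) gives

$$\kappa\,\delta(w;\mu^+)\le\frac{\kappa(\tau+\theta\sqrt N)}{1-\theta}\le\frac29 .$$

By Lemma 9, the next iterate lies in $\hat\Omega$ and satisfies $\kappa\,\delta(w^+;\mu^+)\le(2/7)^2<1/10$. □

### 4.6 Complexity analysis

When the algorithm stops, Lemmas 10 and 11 give $c^Tz+\Lambda\nu\le c^Tz^*+\epsilon$. As $\nu>0$, the objective value is at most $c^Tz^*+\epsilon$. As $\|z\|,\|z^*\|\le\rho$, we also have $\Lambda\nu\le\epsilon+2\rho\|c\|=\Lambda\epsilon$. So $\nu\le\epsilon$, and (5) shows that $z$ is an $\epsilon$-solution.

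The number of iterations is at most $\lceil\theta^{-1}\ln(2N\mu^0/\epsilon)\rceil$, where

$$2N\mu^0/\epsilon=80\kappa N(\epsilon+2\rho\|c\|)(\epsilon+\Gamma)/\epsilon^2 .$$

This proves the following result, which requires neither (A) nor strict feasibility.

**Theorem 2** *Let $\mathcal Q$ and $\mathcal G$ be as in (P), and suppose that (P) has an optimal solution of norm at most $\rho$. Let $0<\epsilon\le1$ and $R:=80\kappa N(1+2\rho\|c\|+\Gamma)$. With $\theta$ as in (16), the algorithm of Fig. 1 returns an $\epsilon$-solution after at most*

$$\Big\lceil4000\,d^3\sqrt{r+n+2}\;\ln\frac R\epsilon\Big\rceil$$

*full Newton steps. Each step takes a number of arithmetic operations polynomial in $m$, $\dim\mathcal J$ and $\binom{n+d}d$.*

## 5 A lower bound for the barrier parameter

The epigraph of a convex quadratic has a barrier with parameter 1 in every dimension. One may ask whether the term $n$ in Theorem 1 can likewise be removed. Earlier lower bounds use vertices of polyhedra [16, Proposition 2.3.6] or cross-ratios of boundary points [9]. We use an averaging argument, which also applies to smooth epigraphs.

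**Theorem 3** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, differentiable and not a polynomial of degree at most two. There is a constant $c_\varphi>0$ with the following property for all $n\ge1$ and $k\ge0$. If an open convex set $E\subset\mathbb R^{n+1+k}$ projects onto*

$$\Big\{(x,t):\ t>f(x):=\sum_{i=1}^n\varphi(x_i)\Big\},$$

*then every self-concordant barrier for $E$ has parameter $\vartheta\ge c_\varphi n$.*

*Proof* Choose $\alpha_1<\alpha_2<\alpha_3$ such that the points $(\alpha_j,\varphi'(\alpha_j))$ are not collinear. For numbers $p_1,p_2,p_3$, consider the slopes $m_j:=(p_{j+1}-p_j)/(\alpha_{j+1}-\alpha_j)$, $j=1,2$. When $p_j=\varphi'(\alpha_j)$, they are distinct and nonnegative. So there is $\omega\in(0,1)$ such that

$$\max_j|p_j-\varphi'(\alpha_j)|\le4\omega,\quad m_1,m_2>0\quad\Longrightarrow\quad\big|m_1^{-1/2}-m_2^{-1/2}\big|>\omega(\alpha_3-\alpha_1).\tag{18}$$

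By differentiability, there is $\eta>0$ such that

$$\varphi(\alpha_j\pm\eta)-\varphi(\alpha_j)\mp\eta\varphi'(\alpha_j)\le\omega\eta,\qquad j=1,2,3.\tag{19}$$

Put $c_\varphi:=\omega^3\eta/9$, and suppose that $E$ has a barrier with parameter $\vartheta<c_\varphi n$.

For each of the finitely many vectors $x'$ with all coordinates of the form $\alpha_j\pm\eta$, choose a point $(x',f(x')+1,y')\in E$. Take an open ball that contains these points, and add its barrier to that of $E$. This gives a barrier $F_1$ with parameter $\vartheta+1$, bounded domain and positive definite Hessian. The function

$$\Phi(x):=\min_{t,y}\{t+\omega^{-2}F_1(x,t,y)\}$$

is defined on an open convex set containing $[\alpha_1,\alpha_3]^n$. By Lemma 2, its Hessian is positive definite, and in every direction

$$|D^3\Phi|\le2\omega\,(D^2\Phi)^{3/2}.\tag{20}$$

Let $x\in\{\alpha_1,\alpha_2,\alpha_3\}^n$. At the minimizer defining $\Phi(x)$, we have $t>f(x)$ and $\nabla F_1=\omega^2(\nabla\Phi(x),-1,0)$. Applying (1) to the chosen points gives

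$$\nabla\Phi(x)^T(x'-x)-f(x')+f(x)\le\frac{\vartheta+1}{\omega^2}+1\le\frac{3\vartheta}{\omega^2}.$$

Take $x_i'=x_i\pm\eta$, with the sign of $\partial_i\Phi(x)-\varphi'(x_i)$. By (19),

$$\frac1n\sum_{i=1}^n|\partial_i\Phi(x)-\varphi'(x_i)|\le\omega+\frac{3\vartheta}{\omega^2\eta n}\le\frac{4\omega}3 .$$

Average this inequality over the $3^n$ grid points. Group the pairs $(x,i)$ into triples in which $i$ and the coordinates other than $x_i$ are fixed. For some triple, the three errors sum to at most $4\omega$. The restriction $\psi$ of $\Phi$ to the corresponding coordinate line therefore satisfies

$$|\psi'(\alpha_j)-\varphi'(\alpha_j)|\le4\omega,\qquad j=1,2,3 .$$

With $p_j=\psi'(\alpha_j)$, the slopes $m_1$ and $m_2$ are values of $\psi''>0$ on $[\alpha_1,\alpha_3]$. By (20), the function $(\psi'')^{-1/2}$ is $\omega$-Lipschitz. This contradicts (18). □

**Corollary 1** *There is an absolute constant $c_0>0$ such that, for all $r,n\ge1$, some instance of (P) with $d=4$ has a nonempty set $\mathcal D$ with no self-concordant barrier of parameter less than $c_0(r+n)$.*

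*Proof* Take $\mathcal K=\mathbb R^r_+$ and the constraints $y_1\ge\sum_ix_i^4$ and $y_2,\dots,y_r\ge0$. Theorem 3 with $\varphi(\alpha)=\alpha^4$ gives $\vartheta\ge c_\varphi n$. The section $x=0$ is an orthant of dimension $r$, so $\vartheta\ge r$ by [16, Proposition 2.3.6]. □

## 6 Conclusions

We constructed a self-concordant barrier for globally concave polynomial constraints over symmetric cones. For fixed degree $d\ge4$, its parameter has the optimal order $r+n$. The closed-form function behind the barrier supports an infeasible algorithm with one full Newton step per iteration and an iteration bound proportional to $\sqrt{r+n}$. Theorem 3 shows that the dimension-free barrier parameter available for CQSCO is already lost for quartic objectives.

The results are stated in exact arithmetic, and neither the constants nor the powers of $d$ have been optimized. The Newton system has order $m+1+n(n+1)/2$, so we claim no gain in total arithmetic cost over cutting-plane methods. Theorem 3 bounds barrier parameters, not the iteration counts of arbitrary algorithms. Our analysis uses concavity on the whole space, and the case of maps that are concave only on the feasible set remains open.
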